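# Exact range of the replica-symmetric theory of feedback vertex sets on regular graphs of large girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou's spin glass model for the feedback vertex set (FVS) problem counts each induced forest with a bias, the product of the sizes of its trees. We remove this bias and ask when the replica-symmetric theory is exact on every sequence of $K$-regular graphs whose girth tends to infinity. With weight $\lambda$ for each vertex of the forest, it is exact for all $\lambda$ if $K=3$ or $4$. For $K\ge5$ it is exact on every such sequence if and only if $\lambda\le (K-2)^{K-2}/(K-4)^{K-1}$. For Zhou's original model with $K=3$ or $4$ we prove that belief propagation converges at every positive temperature and gives the correct free entropy in the large-girth limit. As a consequence, the minimum FVS of every $4$-regular graph on $N$ vertices has size $(1/3+o(1))N$ as the girth grows. On these graphs, a linear number of heat-bath updates brings the expected FVS size within any fixed fraction of the optimum.

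## 1 Introduction

A feedback vertex set (FVS) of a graph is a set of vertices whose removal leaves a forest. Zhou [1] encoded this global condition by local constraints and solved the resulting spin glass model in the replica-symmetric (RS) approximation. His model counts a forest once for each choice of one root per tree. He pointed out this bias and set it aside, since it becomes unimportant at zero temperature. He also applied the theory to single graphs, including non-random ones, with good numerical results.

This suggests a question. The RS equations see only the local structure of a graph, so they make the same prediction for all $K$-regular graphs without short cycles. *Once the bias is removed, down to what temperature is this prediction correct for every such graph?*

Most earlier work concerns random graphs. Qin, Zeng and Zhou [2] studied the spin glass transitions of the model by the cavity method. Bau, Wormald and Zhou [3] determined the minimum FVS of random cubic graphs, gave first moment bounds for larger degrees, and conjectured the size $\lceil (N+1)/3\rceil$ for degree four. The density $1/3$ for random $4$-regular graphs agrees with the cavity calculation of Guggiola and Semerjian [4] and is the subject of a preprint of Lichev and Mitsche [5]. It can also be read off from the claw decompositions of Delcourt and Postle [6].

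Less is known for arbitrary graphs of large girth. For cubic graphs the optimal density $1/4$ follows from [7]. For degree four, Hoppen and Wormald [8] proved the upper bound $0.3955$. Greedy algorithms reach $0.3462$ [9] and $0.3408$ (Salez, as reported in [5]) on random $4$-regular graphs, so transferring their analysis to large girth, as in [10], would still leave a gap. Bencs and Csikvári [11] counted the *spanning* forests of regular graphs of large girth. We know of no corresponding result for induced forests.

In this paper we answer the question for every degree. The threshold has a closed form and is infinite for $K=4$, which closes the gap just described. Our overall strategy comes from the hard-core model, where uniqueness on the tree gives a universal free entropy [12] and random bipartite graphs show what happens beyond it [13]. Two new difficulties arise here. The interaction has unbounded range, and the tree recursion is not monotone.

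Section 2 states the results. Section 3 defines the models and reduces them to trees. Section 4 proves that the RS theory is exact in the stated range, and Section 5 proves that the range cannot be extended. Section 6 constructs small feedback vertex sets, and Section 7 concludes.

## 2 Feedback vertex sets of regular graphs

Graphs are finite and simple, except in the pairing models of Section 5. The number of vertices is $N$. Throughout,
$$K\ge3,\qquad k=K-1,\qquad n=K-2 .$$
A *large-girth sequence* is a sequence of $K$-regular graphs whose girth tends to infinity. As in [1], the vertices outside the FVS are called occupied. Let $f_m(G)$ be the number of $m$-vertex sets that induce a forest, and put
$$F_G(\lambda)=\sum_m f_m(G)\lambda^m .$$
Here $\lambda=e^x\in(0,\infty)$, where $x$ is the re-weighting parameter of [1].

Let $v=\max\{0,(n\lambda)^{1/k}-1\}$. Define $\Phi$ and $\rho=\lambda\Phi'$ by
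$$
\begin{array}{lll}
\Phi(\lambda)=\ln(1+\lambda), & \rho(\lambda)=\dfrac{\lambda}{1+\lambda} & \text{if }\lambda\le 1/n,\\[2mm]
\Phi(\lambda)=\ln(k\lambda)-\dfrac n2\ln(1+2v),\quad & \rho(\lambda)=\dfrac{1+Kv}{k(1+2v)}\quad & \text{if }\lambda\ge 1/n .
\end{array}\tag{1}
$$
The density $\rho$ increases continuously from $0$ to $K/(2k)$. Define the entropy by $s(\rho(\lambda))=\Phi(\lambda)-\rho(\lambda)\ln\lambda$. For $\rho\le1/k$ it is the binary entropy. For $1/k\le\rho\le K/(2k)$ it is
$$
s(\rho)=k(1-\rho)\ln\frac{k(1-\rho)}n-\frac{K-2k\rho}2\ln\frac{K-2k\rho}n+\ln k-(1-\rho)\ln n .\tag{2}
$$
For $K\ge5$ set
$$
\lambda_c=\frac{(K-2)^{K-2}}{(K-4)^{K-1}},\qquad \rho_c=\rho(\lambda_c)=\frac{3K-4}{K(K-1)} .
$$
For $K=3$ and $K=4$ set $\lambda_c=\infty$, with $\rho_c=3/4$ and $\rho_c=2/3$ respectively.

**Theorem 1.**

(a) *If $\lambda\le\lambda_c$, then $N^{-1}\ln F_G(\lambda)\to\Phi(\lambda)$ along every large-girth sequence. Moreover, $N^{-1}\ln f_m(G)\to s(\rho)$ whenever $m/N\to\rho\in(0,\rho_c)$.*

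(b) *If $K\ge5$ and $\lambda>\lambda_c$, there is a large-girth sequence with $\limsup N^{-1}\ln F_G(\lambda)\le\Phi(\lambda)$, and another with $\liminf N^{-1}\ln F_G(\lambda)>\Phi(\lambda)$.*

Since $\lambda_c\ge1$ exactly when $K\le13$, degree and large girth determine the exponential growth rate of the total number of feedback vertex sets exactly for these degrees.

**Theorem 2.** *Consider Zhou's model with unit vertex weights and partition function $Z$. Let $K\in\{3,4\}$ and $\lambda>0$. On every $K$-regular graph, the belief propagation iteration of [1] converges from any positive initial messages to a unique fixed point. Along every large-girth sequence, $N^{-1}\ln Z$ converges to its RS value, given in (12) below. For $K\ge5$ and all sufficiently large $\lambda$, the last statement fails for some large-girth sequence.*

**Theorem 3.** *For every $K\ge3$ and $\varepsilon>0$ there are $g$ and $C$ with the following properties.*

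(a) *Every graph of maximum degree at most $K$ and girth at least $g$ has a random FVS that contains each vertex with probability at most $1-\rho_c+\varepsilon$.*

(b) *If the graph is also $K$-regular, the heat-bath algorithm of Section 6 uses at most $CN$ single-vertex updates and returns an FVS of expected size at most $(1-\rho_c+\varepsilon)N$.*

For $K=4$ and any non-negative vertex weights, (a) gives an FVS carrying at most a fraction $1/3+\varepsilon$ of the total weight. The constant is optimal: an FVS $\Gamma$ of a $4$-regular graph satisfies $2N-4|\Gamma|\le N-|\Gamma|$.

We will use a standard construction twice.

**Lemma 1.** *Let $H$ have maximum degree at most $K$ and girth at least $g$. One can obtain a $K$-regular graph of girth at least $g$ from disjoint copies of $H$ by adding edges between different copies.*

*Proof.* Let $d=\sum_i(K-\deg i)$, and suppose $d>0$. Take a $d$-regular graph $Q$ of girth at least $g$, which exists by [14]. Place a copy of $H$ at each vertex of $Q$, and attach the $d$ incident edges so as to fill the missing degrees. A cycle that uses a new edge projects to a closed trail of $Q$, so its length is at least $g$. ∎

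## 3 Spin glass model with and without bias

Following [1], a *c-tree* is a connected graph with exactly one cycle. If every component of $G[S]$ is a tree or a c-tree, give $S$ the weight
$$
\lambda^{|S|}\,\gamma^{\#\text{c-trees}}\prod_{\text{trees }t}(\alpha+h|t|).\tag{3}
$$
All other sets have weight zero. We use two choices of parameters.

* **Zhou's model** has $(\alpha,h,\gamma)=(0,1,2)$. Its partition function is the $Z$ of [1, Section 3].
* **The nearly unbiased model** has $\alpha=1$, $\gamma=0$ and $0<h\le1$. Its partition function $Z_h$ satisfies $F_G\le Z_h\le e^{hN}F_G$.

The factor $1+h|t|$ is the external field used for random spanning forests in [15]. In the nearly unbiased model, occupying one more vertex multiplies the weight by at most $(1+h)\lambda\le2\lambda$.

Let $G$ be $K$-regular with girth $g\ge2L+2$, and let $B$ be the ball of radius $L\ge1$ around a vertex $i$. Then $G[B]$ is a tree. Occupied paths outside $B$ may connect its branches. We show that for $h>0$ these connections can be replaced by independent boundary parameters.

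A *boundary condition* is a set of edges leaving $B$, called active, with a number $p_e\in[0,1]$ for each. It gives $T\subseteq B$ the weight $\lambda^{|T|}\prod_t\mathcal C(t)$, where $t$ runs over the components of $G[T]$ and
$$
\mathcal C(t)=(\alpha+h|t|)\prod_ep_e+\sum_e(1-\alpha p_e)\prod_{e'\ne e}p_{e'} .\tag{4}
$$
Here $e$ and $e'$ run over the active edges incident to $t$.

**Lemma 2.** *In either model, let $S_0$ be a set of positive weight disjoint from $B$. There is a boundary condition under which the probability of $i\in T$ differs from $\Pr(i\in S\mid S\setminus B=S_0)$ by $O(1/g)$. The implied constant depends only on $K,\lambda,h,L$.*

*Proof.* For a tree component $c$ of $G[S_0]$, put $p_c=1/(\alpha+h|c|)$. Then $p_c\le1$ and $h|c|p_c\le1$.

Call a component of $G[S_0]$ *long* if it is a c-tree or has at least two edges to $B$, and *short* otherwise. A long tree has at least $g-2L-1$ vertices, so its $p_c$ is $O(1/g)$. Let the active edges be those ending in $S_0$. Set $p_e=p_c$ if $e$ ends in a short component $c$, and $p_e=0$ otherwise.

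Fix $T\subseteq B$, and call the components of $G[T]$ *pieces*. The weight of $S_0\cup T$ divided by that of $S_0$ equals $\lambda^{|T|}$ times one factor for each component $X$ of $G[S_0\cup T]$ that meets $T$. If $X$ is a tree, its factor is $(\alpha+h|X|)\prod_{c\subset X}p_c$. There are three cases.

1. *$X$ contains no long component.* Then it contains one piece $t$, and its factor is exactly $\mathcal C(t)$.

2. *Every piece in $X$ has exactly one edge to a long component.* Then $X$ contains exactly one long component $c_0$. The product of $\mathcal C(t)$ over its pieces is the product $P$ of the $p_c$ over its short components. The factor of $X$ is $P$ if $c_0$ is a c-tree. Otherwise it is $P\,[1+p_{c_0}h(|X|-|c_0|)]=P+O(1/g)$.

3. *Some piece $t$ in $X$ has at least two edges to long components.* Then $\mathcal C(t)=0$. If $X$ is a tree, it contains two long trees, and expanding $|X|$ as a sum of component sizes shows that its factor is $O(1/g)$. If $X$ is a c-tree, it contains a long tree $c$, since otherwise it would have two cycles. Its factor is then at most $2p_c$. In all remaining cases the factor is zero.

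All factors are bounded, and so is their number. The weight ratio is therefore $\lambda^{|T|}\prod_t\mathcal C(t)+O(1/g)$. The set $T=\emptyset$ contributes $1$ to both normalizing sums, so the lemma follows. ∎

The probability of $i\in T$ is continuous in $(p_e)$. To bound it over all boundary conditions, we may therefore assume that every $p_e$ is positive.

## 4 Replica-symmetric mean field theory

### 4.1 Belief propagation equations

Root $B$ at $i$ and consider the subtree below a vertex $j$. Let $X_j$ be the total weight of its configurations with $j$ empty, and $Y_j$ the total weight with $j$ occupied. Define $R_j$ like $Y_j$, but give the component of $j$ the factor $\prod p_e$ in place of $\mathcal C(t)$.

We have $\mathcal C(t)/\prod p_e-\alpha=h|t|+\sum_e(1/p_e-\alpha)$, and this expression is additive over branches. With $l$ running over the children of $j$, it follows that
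$$
X_j=\prod_l(X_l+Y_l),\qquad R_j=\lambda\prod_l(X_l+R_l),\qquad
Y_j=R_j\Big[\alpha+h+\sum_l\frac{Y_l-\alpha R_l}{X_l+R_l}\Big].
$$
An edge leaving $B$ acts as a child with $(X,R,Y)=(0,p_e,1)$ if it is active, and $(1,0,0)$ otherwise.

Put $w=(Y-R)/(X+R)$ and $r=R/(X+R)$. We obtain the belief propagation (BP) equations
$$
r=\frac1{1+\lambda^{-1}\prod_{l=1}^k(1+w_l)},\qquad w=r\Big(\eta+\sum_{l=1}^kw_l\Big).\tag{5}
$$
Here $\eta=h$ in the nearly unbiased model and $\eta=\sum_lr_l$ in Zhou's model. In the latter case these are the BP equations of [1], under the substitution $1+w=1/(q^0+q^j)$, $r=q^j/(q^0+q^j)$. The centre $i$ has $K$ inputs and is occupied with probability
$$
\frac{\lambda(1+\eta+\sum_lw_l)}{\prod_l(1+w_l)+\lambda(1+\eta+\sum_lw_l)} .\tag{6}
$$

Let $\Omega_0=[0,\infty)\times[0,1]$, which contains all boundary values of $(w,r)$. Let $\Omega_{d+1}$ be the closure of the image of $\Omega_d^k$ under (5). The inputs at $i$ lie in $\Omega_L$.

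The sets $\Omega_d$ decrease. They are compact for $d\ge1$, because (5) gives $w\le\eta+\lambda$. Hence they converge to a non-empty compact set $\Omega$, which equals the image of $\Omega^k$. On $\Omega$ we have $r>0$, and therefore $w>0$.

Let $a$ and $b$ be the minimum and maximum of $w$ on $\Omega$. If $a=b$, then $\Omega$ is a single point. Suppose that $a<b$, and put
$$
\delta=b-a,\qquad y=\frac{1+a}{1+b},\qquad M=\frac{(1+b)^k}\lambda .
$$
Let $\eta_-\le\eta\le\eta_+$ on $\Omega^k$. For fixed $\eta$, the output $w$ is a fractional linear function of each input $w_l$. Its extremes on $[a,b]^k$ are thus attained at corners. At a corner with $l$ coordinates equal to $a$, its value is $(\eta+kb-l\delta)/(1+My^l)$.

Since $b$ is attained as an output, some $l\in\{0,\dots,k\}$ satisfies
$$
bMy^l\le nb-l\delta+\eta_+ .\tag{7}
$$
Since $a$ is attained as an output, $\eta_-+kb-j\delta-a(1+My^j)\le0$ for some $j\in\{0,\dots,k\}$. This expression is concave in $j$, so we may take $j=0$ or $j=k$. Thus at least one of the following holds:
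$$
aM\ge nb+\delta+\eta_- ,\tag{8}
$$
$$
aMy^k\ge na+\eta_- .\tag{9}
$$

### 4.2 The nearly unbiased model

The threshold $\lambda_c$ enters through the following inequality.

**Lemma 3.** *Let $0<a<b$, $y=(1+a)/(1+b)$ and $M=kb/a-1$. Suppose that $My^l\le n-l(1-a/b)$ for some $l\in\{0,\dots,k\}$. Then $K\ge5$ and $(1+b)^k/M>\lambda_c$.*

*Proof.* Put
$$
u=\ln\frac ba,\quad D=e^u-1,\quad \beta=1-e^{-u},\quad \Lambda=\ln\frac1y,\quad A=\ln\frac Mn=\ln\Big(1+\frac{kD}n\Big).
$$
Note that $A>u>0$. The hypothesis gives $l\beta<n$ and
$$
l\Lambda\ge A-\ln(1-l\beta/n),\tag{10}
$$
so $l\ge1$. We must show that $n\ge3$ and
$$k\ln(1+b)-A>T_n:=k\ln\frac n{n-2}.$$

*Case 1: $\Lambda\ge2u/n$.* The mean of $\theta(z)=e^z/(1+e^z)$ over $[\ln a,\ln b]$ is $\Lambda/u\ge 2/n$. As $\theta<1$, we get $n\ge3$.

The function $\ln(1+e^z)=-\ln(1-\theta(z))$ is convex, so the average of its endpoint values is at least its mean. By Jensen's inequality, that mean is at least $-\ln(1-2/n)$. Thus
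$$\ln(1+b)-\Lambda/2\ge\ln\frac n{n-2}.$$
It follows that $k\ln(1+b)\ge T_n+ku/n$. Finally, $ku/n>A$ by Bernoulli's inequality.

*Case 2: $\Lambda<2u/n$.* If $l=k$, then (10) and convexity of the integrand give
$$
k\Lambda\ge\ln\frac{ke^u-1}{ke^{-u}-1}=\int_{-u}^u\frac{dz}{1-e^{-z}/k}\ge\frac{2uk}n ,
$$
a contradiction. So $l=n-j$ with $j\ge0$, and $1-l\beta/n=e^{-u}(1+jD/n)$. Now (10) yields
$$2u-\ln(1+jD/n)<l\Lambda<2u-2uj/n .$$
Hence $(1+D)^{2j/n}<1+jD/n\le(1+D/n)^j$. This forces $j\ge1$ and
$$
1+D<(1+D/n)^{n/2}.\tag{11}
$$
In particular $n\ge3$.

Next, $1+a=1+(1-\beta)b\ge(1+b)^{1-\beta}$, so $\Lambda\le\beta\ln(1+b)$. Put $W=n\ln(1+b)$ and $z=l\beta/n\in(0,1)$. Then (10) gives $A\le zW+\ln(1-z)$. Since $A>0$, we have $W>1$. Maximizing over $z$ gives $A\le W-1-\ln W$, and therefore
$$
k\ln(1+b)-A\ge1+\ln W+W/n .
$$

It remains to bound $W$ from below. In each row of the table, (11) fails at $D=D_0$. By convexity it fails on all of $[0,D_0]$, so $D>D_0$. This gives the stated lower bound on $A$, which exceeds $W_0-1-\ln W_0$. Hence $W>W_0$.

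| $n$ | $D_0$ | $A$ exceeds | $W_0$ | $1+\ln W_0+W_0/n$ exceeds | $T_n$ is at most |
|---|---|---|---|---|---|
| $3$ | $15$ | $\ln21$ | $5.5$ | $4.53$ | $4.40$ |
| $4$ | $8$ | $\ln11$ | $4.5$ | $3.62$ | $3.47$ |
| $5$ | $4$ | $\ln(29/5)$ | $4$ | $3.18$ | $3.07$ |
| $6$ | $4$ | $\ln(17/3)$ | $4$ | $3.05$ | $2.84$ |
| $\ge7$ | $2.5$ | $\ln3.5$ | $3.5$ | $\frac94+\frac7{2n}$ | $2+\frac1n+\frac3{n-2}$ |

The last row uses $e^{2.5}<3.5^2$ and the trapezoid bound $\ln\frac n{n-2}\le\frac1n+\frac1{n-2}$. Its last two entries differ by $\frac14-\frac{n+10}{2n(n-2)}\ge\frac14-\frac{17}{70}>0$. This proves the required inequality in every row. ∎

**Proposition 4.** *Let $\lambda\le\lambda_c$ and $\varepsilon>0$. For every sufficiently small $h>0$ there are $L$ and $g$ such that the following holds in the nearly unbiased model on any $K$-regular graph of girth at least $g$. Given any possible configuration outside the ball of radius $L$ around a vertex, that vertex is occupied with probability within $\varepsilon$ of $\rho(\lambda)$.*

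*Proof.* Take $\eta_\pm=h$, and suppose that $a<b$. Inequalities (9) and (7) together would give
$$My^k\ge n+h/a>n+h/b\ge My^l,$$
which is impossible. So (8) holds. It is an equality, because the inputs $(b,\dots,b)$ produce an output in $\Omega$.

We claim that $b-a\to0$ as $h\to0$. Otherwise, since $b\le1+\lambda$, there is a subsequence along which $l$ is constant and $a,b$ have distinct limits. These limits satisfy (7), and (8) with equality, both with $\eta_\pm=0$. The equality gives $a>0$ and $M=kb/a-1$. Lemma 3 then gives $\lambda>\lambda_c$, a contradiction.

The positive solution of $(1+w)^k/\lambda=n+h/w$ defines a fixed point of (5), so it lies in $[a,b]$. It tends to $v$ as $h\to0$. Hence $a$ and $b$ both tend to $v$. At $w_l=v$ and $\eta=0$, the expression (6) equals $\rho(\lambda)$. Now choose $h$ small, then $L$ large, and then $g$ large in Lemma 2. ∎

**Proof of Theorem 1(a).** Let $\rho_{G,h}(t)$ be the mean occupation density of the nearly unbiased model at vertex weight $t$. Then $\rho_{G,h}(t)\le2t$ and
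$$N^{-1}\ln Z_h(\lambda)=\int_0^\lambda\rho_{G,h}(t)\,\frac{dt}t .$$
Put $\Delta_h(t)=\limsup_G|\rho_{G,h}(t)-\rho(t)|\le2t$. Fatou's lemma gives
$$
\limsup_G\big|N^{-1}\ln F_G(\lambda)-\Phi(\lambda)\big|\le h+\int_0^\lambda\Delta_h(t)\,\frac{dt}t .
$$
The right side tends to zero with $h$, by Proposition 4 and dominated convergence.

Now let $m/N\to\rho(\lambda)$ with $\lambda<\lambda_c$. The upper bound on $f_m$ follows from $f_m\le\lambda^{-m}F_G(\lambda)$. For the lower bound, fix $\lambda'\in(\lambda,\lambda_c)$. The free entropy converges near $\lambda'$ to a differentiable function. By Chernoff's bound, the density of the $\lambda'$-weighted random forest therefore tends to $\rho(\lambda')$ in probability. So some $m'=(\rho(\lambda')+o(1))N$ satisfies $\ln f_{m'}\ge Ns(\rho(\lambda'))-o(N)$.

Subsets of forests are forests, so $f_m/\binom Nm\ge f_{m'}/\binom N{m'}$. Letting $\lambda'\downarrow\lambda$ completes the proof. ∎

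### 4.3 Zhou's model

**Proposition 5.** *In Zhou's model with $K\in\{3,4\}$, the set $\Omega$ is a single point for every $\lambda>0$.*

*Proof.* Suppose that $a<b$. We may take $\eta_\pm=kr_\pm$, where $r_-=1/(1+M)$ and $r_+=1/(1+My^k)$. The logistic function has slope at most $1/4$, so
$$
r_+-r_-\le\frac k4\ln\frac1y\le\frac k4\cdot\frac{1-y}y<\frac{1-y}y=\frac\delta{1+a}.
$$

*Suppose that (9) holds.* Then $\mu:=My^k>n$. Multiplying (9) by $b/a$ and subtracting it from (7) gives
$$
b\mu\,(y^{l-k}-1)+l\delta\le k(r_+-r_-b/a).
$$
The left side is positive, so $b/a<r_+/r_-<y^{-k}$. The function $w/(1+w)^k$ increases on $[0,1/n]$, so this forces $b>1/n$, and hence $b\mu>1$. The left side is therefore at least $k\delta/(1+a)>k(r_+-r_-)$, a contradiction.

*Suppose that (8) holds.* Then $1+M>kb/a>k/y$. Write $bMy^l=y^{l-1}[aM+(1-y)M]$ and $\delta=(1-y)(1+b)$. Combining (7) with (8) gives
$$
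bP_l+(1-y)\big[y^{l-1}(1+M)+l\big]\le k(r_+-y^{l-1}r_-),
$$
where $P_l=y^{l-1}(k-y)-n+l(1-y)$. Explicitly,
$$
P_0=\frac{k(1-y)}y,\quad P_1=2(1-y),\quad P_2=(1-y)(y+3-k),\quad P_3=(1-y)^3 ,
$$
where $P_3$ occurs only for $k=3$. All of these are non-negative, so
$$
(1-y)(ky^{l-2}+l)<k(r_+-y^{l-1}r_-).\tag{$*$}
$$
For $l\le1$, this contradicts $r_+-r_-<(1-y)/y$.

For $l\in\{2,3\}$ we have
$$
r_+-y^{l-1}r_-\le\frac1{1+My^3}-\frac{y^2}{1+M}\le1-y^2 .
$$
The last inequality is equivalent to $My(1+y)\ge1$, which holds because $My>k-y>1$. Thus $(*)$ gives $ky^{l-2}+l<k(1+y)$. This is false for $l=3$. For $l=2$ it requires $k=3$ and $y>2/3$. In that case $r_-<y/3$, so
$$r_+-yr_-\le(1-y)\Big(\frac3{4y}+\frac y3\Big).$$
Then $(*)$ gives $5<9/(4y)+y<35/8$, a contradiction. ∎

**Proof of Theorem 2 for $K=3,4$.** After $d$ rounds of BP, each of which updates every message, all messages lie in $\Omega_d$. So Proposition 5 gives convergence and uniqueness.

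For any $K$, the fixed point with all messages equal is parametrized by $\xi=w+r>0$:
$$
r=\frac\xi{1+k\xi},\qquad w=\frac{k\xi^2}{1+k\xi},\qquad\lambda=\frac{\xi(1+w)^k}{1+n\xi}.
$$
The map $\xi\mapsto\lambda$ is an increasing diffeomorphism of $(0,\infty)$. At this fixed point, the RS expression of [1] for $N^{-1}\ln Z$ is
$$
\Phi_{\rm Z}=\ln z_1-\frac K2\ln z_2,\qquad z_1=(1+w)^K+\lambda\big(1+K(w+r)\big),\qquad z_2=1+2w+r^2 .\tag{12}
$$
Equations (5) give $rz_1=\lambda z_2$ and $(1+w)^k+\lambda=\lambda/r$. Hence the partial derivatives of (12) in $w$ and $r$ vanish. It follows that $\lambda\Phi_{\rm Z}'=\lambda(1+K\xi)/z_1$, which is the value of (6).

By Lemma 2 and Proposition 5, this value is the limit of the occupation density $N^{-1}\lambda\,\partial_\lambda\ln Z$. Integrate from $\lambda_0$ to $\lambda$ and let $\lambda_0\to0$. The lower endpoint contributes nothing, since $\Phi_{\rm Z}(\lambda_0)\to0$ and $1\le Z(\lambda_0)\le(1+(K+1)\lambda_0)^N$. ∎

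## 5 Beyond the threshold

We compare the random regular graph with the random bipartite regular graph. Only first moments are needed.

### 5.1 Random regular graphs

The following is a version of the first moment calculation in [3]. Give each of $N$ vertices $K$ labelled half-edges, with $N$ even, and pair the half-edges uniformly. For fixed $g$, the girth is at least $g$ with probability bounded away from zero as $N\to\infty$ [16].

Let $U(z)$ be the exponential generating function of trees built from such vertices. Rooting a tree gives $U'(z)=(1+t)^K$, where $t=Kz(1+t)^k$. Hence $U=(t-nt^2/2)/K$ for $0\le t\le1/n$. The endpoint $t=1/n$ corresponds to $z_*=n^n/(Kk^k)$, where $U(z_*)=1/(2Kn)$.

On a given set of $m$ vertices there are at most $m!\,z_*^{-m}U(z_*)^\tau/\tau!$ forests with $\tau$ trees. Put $J=KN/2-km$. If such a forest is induced, exactly $J-\tau$ edges join two empty vertices. The pairing can then be completed in $(KN-Km)!/((J-\tau)!\,2^{J-\tau})$ ways. Summing over $\tau$ by the binomial theorem gives
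$$
\mathbb Ef_m\le\frac{N!\,(KN-Km)!}{(N-m)!\,J!\,(KN-1)!!}\;z_*^{-m}\Big(\frac{k^2}{2Kn}\Big)^J .
$$
For $1/k\le m/N\le K/(2k)$, Stirling's formula and (2) turn this into
$$
\mathbb Ef_m\le\exp\big(Ns(m/N)+O(\ln N)\big).\tag{13}
$$
For smaller $m$, (13) follows from $f_m\le\binom Nm$. For larger $m$ we have $f_m=0$.

The function $\Phi$ is convex in $\ln\lambda$, so $s(\rho)+\rho\ln\lambda\le\Phi(\lambda)$ for all $\rho$. Thus $\mathbb EF_G\le e^{N\Phi+O(\ln N)}$. Conditioning on girth at least $g$, and letting $g$ grow slowly, gives the first sequence in Theorem 1(b).

We can now finish Theorem 2. For $K\ge5$,
$$s\big(K/(2k)\big)=\ln k-\frac n2\ln2-\frac n{2k}\ln n<0 .$$
This is checked directly for $K=5,6,7$, and follows from $k<2^{n/2}$ for $K\ge8$. By (13), there are $\kappa>0$ and a large-girth sequence whose induced forests all have density at most $K/(2k)-\kappa$. An occupied set contains at most $N/g$ c-trees. Along this sequence, for $\lambda\ge1$,
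$$\limsup N^{-1}\ln Z\le\ln(K+2)+\Big(\frac K{2k}-\kappa\Big)\ln\lambda .$$
On the other hand, $\lambda\Phi'_{\rm Z}\to K/(2k)$ as $\lambda\to\infty$. So $\Phi_{\rm Z}$ exceeds the right side for all large $\lambda$. ∎

### 5.2 Random bipartite graphs

Now take $N$ vertices on each of two sides, and match the $KN$ half-edges of one side uniformly to those of the other. On side $i\in\{1,2\}$, put $a_iN$ vertices into a set $I$, put $b_iN$ other vertices into a set $I'$, and leave the remaining $q_iN$ vertices empty. Rounding affects only the $o(N)$ terms below. We require that $I$ induce a tree and that all edges leaving $I$ end at empty vertices. Put
$$
d_1=ka_1-a_2,\qquad d_2=ka_2-a_1,\qquad c=K-k(a_1+a_2).
$$
Assume that $a_i,b_i,q_i,d_i$ and $c-Kb_i$ are positive.

Write $A_i=a_iN$, and let $(z)_j$ denote the falling factorial. The complete bipartite graph on $I$ has $(A_1-1)!\,(A_2-1)!/\prod_j(\deg j-1)!$ spanning trees with a given admissible degree sequence. Choosing half-edges and summing over the degrees gives
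$$K^{A_1+A_2}(kA_1)_{A_2-1}(kA_2)_{A_1-1}$$
possible trees. On side $i$, the tree has $d_iN+1$ unused half-edges. These can be matched to empty vertices in $(Kq_{3-i}N)_{d_iN+1}$ ways. This leaves $cN-1$ unmatched half-edges on each side, so each such partial matching has probability $(cN-1)!/(KN)!$.

Give each valid pair $(I,I')$ the weight $\lambda^{|I|+|I'|}$. Put $\ell(z)=z\ln z$, and note that $Kq_i-d_{3-i}=c-Kb_i$. By Stirling's formula, the expected total weight is $e^{N\Sigma+o(N)}$, where
$$
\begin{aligned}
\Sigma=\ell(c)-\ell(K)+\sum_{i=1}^2\Big[&a_i\ln K+\ell(ka_i)-\ell(a_i)-\ell(d_i)-\ell(b_i)-\ell(c-Kb_i)\\
&+\ell(Kq_i)-\ell(q_i)+(a_i+b_i)\ln\lambda\Big].
\end{aligned}
$$

Given the partial matching, the expected number of cycles inside $I'$ is at most
$$
\sum_{j\ge1}\frac{(Kk)^{2j}(b_1N)_j(b_2N)_j}{(cN-1)_{2j}}\le\sum_{j\ge1}\Big(\frac{K^2k^2b_1b_2N^2}{(cN-1)(cN-2)}\Big)^j .
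$$
The first sum runs over $j\le N\min(b_1,b_2)$, and the inequality uses $2b_i<c$. If $K^2k^2b_1b_2<c^2$, the bound is $O(1)$. Then, with conditional probability at least $1/2$, deleting $O(1)$ vertices of $I'$ turns $I\cup I'$ into a forest with $I$ as a component. Each forest arises in this way from only polynomially many pairs $(I,I')$. Therefore
$$
\liminf N^{-1}\ln\mathbb EF_G\ge\Sigma .\tag{14}
$$
By continuity, (14) also holds when $K^2k^2b_1b_2=c^2$.

Let $\lambda>\lambda_c$, which means $v>2/(K-4)$. Put $\omega=1/(k(1+2v))$, and consider the symmetric point
$$
a_i=Kv\omega,\quad b_i=\omega,\quad q_i=n(1+v)\omega,\quad d_i=nKv\omega,\quad c=Kk\omega .
$$
Here $K^2k^2b_1b_2=c^2$. Using $(1+v)^k=n\lambda$, substitution gives $\Sigma=2\Phi(\lambda)$. With the $a_i$ fixed and $q_i=1-a_i-b_i$, it also gives
$$
\frac{\partial\Sigma}{\partial b_i}=\ln\frac{\lambda q_i}{b_i}-K\ln\frac{Kq_i}{c-Kb_i}=0 .\tag{15}
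$$

Now break the symmetry by setting $a_{1,2}=Kv\omega(1\pm\sigma/2)$ and $b_{1,2}=\omega e^{\pm\sigma}$. This preserves $c$ and $b_1b_2$, so (14) applies for small $\sigma$. First-order terms cancel between the two sides. The second-order shift of the $b_i$ has no effect at order $\sigma^2$, by (15).

The terms in $a_i$ and $d_i$, the terms in $b_i$, and the terms in $q_i$ contribute to the coefficient of $\sigma^2$, respectively,
$$
-\frac{k\omega}n\,Kv,\qquad-\frac{k\omega}n\,2,\qquad\frac{k\omega}n\,\frac{(Kv+2)^2}{4(1+v)} .
$$
Adding them gives
$$
\Sigma=2\Phi(\lambda)+\frac{k\omega\,(Kv+2)\big((K-4)v-2\big)}{4n(1+v)}\,\sigma^2+O(\sigma^3).
$$
The coefficient is positive. Hence there is $\kappa>0$ such that $\mathbb EF_G\ge e^{2N(\Phi+2\kappa)}$ for all large $N$.

It remains to remove short cycles. Fix $g\ge3$ and $\zeta>0$, and let $m=\lceil\zeta N\rceil$. There are at most $(K^2N)^j$ possible cycles of length $j$. Any $j$ prescribed pairs are present with probability at most $1/(KN)_j\le(e/(KN))^j$. So the probability of having $m$ vertex-disjoint cycles shorter than $g$ is at most $C_0^m/m!$, where $C_0$ depends only on $K$ and $g$.

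This probability is superexponentially small, while $F_G\le(1+\lambda)^{2N}$. Thus some matching has fewer than $m$ such disjoint cycles and satisfies $F_G\ge\frac12\mathbb EF_G$. Delete the vertices of a maximal disjoint family of short cycles, and apply Lemma 1 to the remaining graph.

In each copy, keep the endpoints of the new edges empty. At most $(K+1)g\zeta N$ vertices per copy have been deleted or kept empty, and each costs a factor of at most $1+\lambda$. For small $\zeta$ and large $N$, the resulting $K$-regular graph $G'$ has girth at least $g$ and satisfies $\ln F_{G'}\ge(\Phi+\kappa)|V(G')|$. Since $\kappa$ does not depend on $g$, this proves Theorem 1(b). ∎

## 6 Constructing small feedback vertex sets

Choose a finite $\lambda\le\lambda_c$ with $\rho(\lambda)\ge\rho_c-\varepsilon/4$. Take $h,L,g$ from Proposition 4 with accuracy $\varepsilon/4$. Let $\pi$ be the nearly unbiased measure on a $K$-regular graph of girth at least $g$.

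**Proof of Theorem 3(a).** Embed the given graph in such a regular graph by Lemma 1, and sample $S$ from $\pi$. The empty vertices of the given graph form an FVS. Each vertex is empty with probability at most $1-\rho_c+\varepsilon/2$. ∎

On a regular graph we use the following algorithm, where $C$ is an integer.

0. Start with $S=\emptyset$. Choose $t$ uniformly from $\{0,\dots,CN-1\}$.
1. Repeat $t$ times: choose a uniformly random vertex and resample its state from $\pi$, given the states of all other vertices.
2. Output the complement of $S$.

An update needs only to identify the trees adjacent to the chosen vertex and their sizes. The set $S$ always induces a forest. We show that the chain reaches local equilibrium, using entropy dissipation in the manner of Holley [17].

**Proof of Theorem 3(b).** Let $P_j$ be the update at vertex $j$, and let $\nu_t$ be the law after $t$ steps. Write $D$ for relative entropy and $\|\cdot\|$ for total variation distance. The chain rule gives
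$$D(\nu_t\,\|\,\pi)=D(\nu_t\,\|\,\nu_tP_j)+D(\nu_tP_j\,\|\,\pi).$$
Convexity and Pinsker's inequality then give
$$
D(\nu_t\,\|\,\pi)-D(\nu_{t+1}\,\|\,\pi)\ge\frac2N\sum_j\|\nu_t-\nu_tP_j\|^2 .
$$
Also $D(\nu_0\,\|\,\pi)=\ln Z_h\le N\ln(1+2\lambda)$. Let $\nu$ be the law of the final set $S$, and put $\delta_j=\|\nu-\nu P_j\|$. Summing over $t$ and applying the Cauchy–Schwarz inequality, we get
$$
\frac1N\sum_j\delta_j\le\sqrt{\frac{\ln(1+2\lambda)}{2C}} .\tag{16}
$$

Let $B$ be the ball of radius $L$ around $i$, and let $Q$ update its vertices once each in a fixed order. For a fixed outside configuration, $Q$ preserves the conditional law of $\pi$ on $B$. From any state it empties $B$ with probability at least $(1+2\lambda)^{-|B|}$. Hence there is an integer $m$, independent of the graph, such that $m$ applications of $Q$ bring the state of $B$ within distance $\varepsilon/4$ of that conditional law.

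By the triangle inequality, $\|\nu-\nu Q^m\|\le m\sum_{j\in B}\delta_j$. Proposition 4 now gives
$$
\nu(i\in S)\ge\rho_c-\frac{3\varepsilon}4-m\sum_{j\in B}\delta_j .
$$
Average over $i$. Each vertex lies in exactly $|B|$ balls, so by (16) the last term averages to at most $\varepsilon/4$ when $C$ is large. ∎

## 7 Conclusion and discussions

We have determined exactly when the unbiased RS theory counts the feedback vertex sets of all $K$-regular graphs of large girth. Replacing Zhou's tree factor $|t|$ by $1+h|t|$ makes the bias arbitrarily small, while long trees still act as rooted ones. For $K=3$ and $K=4$ the theory is exact at every positive temperature, with or without the bias. The minimum FVS density $1/3$ is therefore a property of all $4$-regular graphs in the large-girth limit.

For $K\ge5$, the obstruction at $\lambda_c$ is an unequal occupation of the two sides of a bipartite graph. Random regular graphs are far from bipartite, and the cavity calculations in [2, 4] suggest that their RS phase extends further. Our results do not locate its end. We also have not determined the analogue of $\lambda_c$ for the biased model when $K\ge5$, or the rate at which the minimum FVS density approaches $1/3$ as the girth grows.

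## References

1. H.-J. Zhou, Spin glass approach to the feedback vertex set problem, *Eur. Phys. J. B* 86, 455 (2013).
2. S.-M. Qin, Y. Zeng, H.-J. Zhou, Spin glass phase transitions in the random feedback vertex set problem, arXiv:1603.09032.
3. S. Bau, N. C. Wormald, S. Zhou, Decycling numbers of random regular graphs, *Random Struct. Alg.* 21, 397 (2002).
4. A. Guggiola, G. Semerjian, Minimal contagious sets in random regular graphs, *J. Stat. Phys.* 158, 300 (2015).
5. L. Lichev, D. Mitsche, On the decycling number of 4-regular random graphs, arXiv:2003.00538.
6. M. Delcourt, L. Postle, Random 4-regular graphs have 3-star decompositions asymptotically almost surely, *European J. Combin.* 72, 97 (2018).
7. K. Edwards, G. Farr, Fragmentability of graphs, *J. Combin. Theory B* 82, 30 (2001).
8. C. Hoppen, N. Wormald, Induced forests in regular graphs with large girth, arXiv:0709.3126.
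9. C. Schmidt, H. D. Pfister, L. Zdeborová, On minimal sets to destroy the k-core in random networks, arXiv:1806.03134.
10. C. Hoppen, N. Wormald, Local algorithms, regular graphs of large girth, and random regular graphs, arXiv:1308.0266.
11. F. Bencs, P. Csikvári, Evaluations of Tutte polynomials of regular graphs, arXiv:2105.06798.
12. A. Bandyopadhyay, D. Gamarnik, Counting without sampling, *Random Struct. Alg.* 33, 452 (2008).
13. E. Mossel, D. Weitz, N. Wormald, On the hardness of sampling independent sets beyond the tree threshold, *Probab. Theory Relat. Fields* 143, 401 (2009).
14. P. Erdős, H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, *Wiss. Z. Univ. Halle* 12, 251 (1963).
15. R. Bauerschmidt, N. Crawford, T. Helmuth, Percolation transition for random forests in $d\ge3$, *Invent. Math.* 237, 445 (2024).
16. B. Bollobás, A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, *European J. Combin.* 1, 311 (1980).
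17. R. Holley, Free energy in a Markovian model of a lattice spin system, *Commun. Math. Phys.* 23, 87 (1971).
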